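\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,left=28mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{repeatthm}{Theorem}
\newcommand{\term}[1]{\textbf{\emph{#1}}}
\newcommand{\V}{\textsf{V}}
\newcommand{\ci}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\An}{\operatorname{An}}

\begin{document}

\noindent{\Large\bf Regression graphs and their Markov equivalence:\\[1mm] a short proof}\\[6mm]
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf ABSTRACT}: Wermuth and Sadeghi characterised Markov equivalence of regression graphs by the skeleton and the collision \V s. We give a short, self-contained proof of their theorem. Once each node is given a height, the collision nodes are local maxima and the three types of edge can be handled together. The main step shows that a shortest open walk in one graph visits, in the other graph, only context nodes, endpoints, conditioning nodes and their ancestors. No classification of triangles and no result on ancestral graphs is needed. The criterion for equivalence to a directed acyclic graph follows briefly.

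\section{Introduction}

In a sequence of regressions, single or joint responses are generated one after another, each from variables in its past, starting from some context variables. A \term{regression graph} records such a process. It has a node for each variable, arrows for the dependences of responses on their past, dashed lines within joint responses and full lines among the context variables.

Different graphs may imply the same conditional independences. They are then called \term{Markov equivalent}, and no test of independence can tell them apart. The main theorem of \citet{WS12} says that this can be recognised by looking at no more than three nodes at a time.

The difficulty in proving it is that an active path, one that carries dependence, need not stay active in an equivalent graph. As an example, let two uncoupled nodes $1$ and $2$ both be parents of $3$ and of $4$. Add the arrow $3\to4$ to get a graph $G$, or the arrow $4\to3$ to get an equivalent graph $G'$. Given node $4$, the path $(1,3,2)$ is a shortest active path in $G$, where $3$ is an ancestor of $4$, but it is not active in $G'$.

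We therefore do not try to keep a path active. We let it make detours to the conditioning set, which gives here the walk $(1,3,4,3,2)$, and then take a shortest walk of this kind, here $(1,4,2)$. It turns out to be enough to know which nodes such a walk can visit.

Section 2 gives the definitions and states the theorems. Section 3 describes the earlier proofs and the ideas taken from the literature. Section 4 contains the proofs and depends only on Section 2.

\section{Some concepts and notation}

The finite node set $N$ of a regression graph $G$ is split into a set $u$ of \term{response nodes} and a set $v$ of \term{context nodes}, either of which may be empty. The set $u$ is split further into ordered components $g_1,\dots,g_r$. A \term{full line} joins two nodes of $v$, a \term{dashed line} joins two nodes of the same $g_j$, and an \term{arrow} points to a node of some $g_j$ from a node of its past, $g_{j+1}\cup\dots\cup g_r\cup v$. There are no loops or multiple edges. Two nodes joined by an edge are \term{coupled}, and the \term{skeleton} is the undirected graph of the coupled pairs.

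A \term{path} is a sequence of distinct nodes, each coupled to the next. An inner node of a path is a \term{collision node} if each of its two edges on the path is a dashed line or an arrow pointing to it. Otherwise it is a \term{transmitting node}. A three-node path with uncoupled endpoints is a \V. According to its inner node, it is a \term{collision} \V{} or a \term{transmitting} \V. Two graphs have the same collision \V s if the same triples of nodes form collision \V s in both; the types of edge may differ.

A node is an \term{ancestor} of another if a directed path of arrows leads from the first to the second. We write $\An(c)$ for the set $c$ together with all ancestors of its nodes. Independences are read off the graph by the following global Markov property.

\begin{defn}\label{active}
A path is \term{active} given $c$ if its collision nodes are in $\An(c)$ and its transmitting nodes are outside $c$. For disjoint subsets $a,b,c$ of $N$, the graph \term{implies} $a\ci b\mid c$ if no path from $a$ to $b$ is active given $c$.
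\end{defn}

\citet{WS12} also require the transmitting nodes to be outside $a\cup b$. This gives the same statements, since a shortest active path from $a$ to $b$ has no inner node in $a\cup b$. Two graphs in node set $N$ are Markov equivalent if they imply the same statements. They need not have the same context nodes or components, and they need not be connected.

The main theorem of \citet{WS12} and its companion read as follows.

\begin{theorem}\label{main}
For two regression graphs in the same node set to be Markov equivalent, it is necessary and sufficient that their skeletons agree and their collision \V s agree.
\end{theorem}

\begin{theorem}\label{dag}
Let the full lines of a regression graph form a chordal graph. A Markov equivalent directed acyclic graph with the same skeleton exists if and only if there is no path $(w,x,y,z)$ in which both $(w,x,y)$ and $(x,y,z)$ are collision \V s.
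\end{theorem}

\section{Some earlier results on paths and Markov equivalence}

For directed acyclic graphs, Theorem \ref{main} is due to \citet{Fry90} and \citet{VP90}. For regression graphs, two routes have been available.

\citet{WS12} take a shortest active path in one graph and argue that it is active in the other. They sort the triangles that can lie on the path, treat two types and leave the others to be checked. The example in Section 1 shows that this route needs a further argument about descendants of collision nodes, even for a path without triangles.

The second route passes through a larger class of graphs. \citet[Proposition 3]{Sad11} deduces Theorem \ref{main} in one paragraph from the criterion of \citet{ARS09} for maximal ancestral graphs. The work then lies in the proof of that criterion, which uses discriminating paths, a recursively defined order of triples and an analysis of the chords of minimal connecting paths. One may also start from the criterion of \citet{ZZL05}, in terms of minimal collider paths, or from its extension to separable graphs by \citet{MS26}, in terms of minimal inducing walks. Each of these criteria already contains the hard direction of Theorem \ref{main}.

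Three of our four lemmas are known in substance, and we prove them so that the whole argument is in view. Lemma \ref{missing} and its use for necessity are standard; compare \citet[Proposition 3.6]{ARS09}. Lemma \ref{walks}$(i)$ is one direction of the description of separation by walks; see \citet{Sha98} and \citet{Kos02}. Lemma \ref{walks}$(ii)$ is one direction of the moralisation criterion of \citet{LDLL90}, as extended by \citet{RS02}, from whom we also take the idea of cutting a path into collision paths. Lemma \ref{transfer} is a version for walks of the remark by \citet{Sad11} that minimal collider paths in regression graphs are chordless.

What is new, to our knowledge, is Lemma \ref{key} and its proof, in which a collision walk is carried to the second graph, extended by one step and carried back. This single argument takes the place of the analyses of triangles, of discriminating paths and of descendants.

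For Theorem \ref{dag}, we orient dashed lines by inclusion of neighbourhoods, as \citet{DR08} do for covariance graphs; see also \citet{PW94}.

\section{The main results and their proofs}

Give each context node the \term{height} $h=0$ and each node of $g_j$ the height $h=r+1-j$. Then arrows point strictly upwards, dashed lines join nodes of equal positive height and full lines join nodes of height zero. Hence a node $y$ between $x$ and $z$ on a path is a collision node if and only if
\begin{equation}\label{peak}
h(y)\ge \max\{1,h(x),h(z)\}.
\end{equation}

\begin{lemma}\label{missing}
If distinct nodes $i,k$ are uncoupled, then $G$ implies $i\ci k\mid c$ for some $c$.
\end{lemma}

\begin{proof}
Say $h(i)\ge h(k)$. Put $t=\max\{1,h(i)\}$ and let $c$ consist of the nodes of height less than $t$, other than $i$ and $k$. Suppose that an $ik$-path is active given $c$. Its collision nodes are in $\An(c)$, so they have height less than $t$. The same then holds for all inner nodes, since otherwise a highest one would be a collision node by \eqref{peak}. So all inner nodes are in $c$ and must be collision nodes. But then the one next to $i$ has height at least $t$, a contradiction.
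\end{proof}

Write $x\simeq y$ if $x$ and $y$ are equal or coupled. A \term{walk} is a sequence of nodes $(x_0,\dots,x_n)$ with $n\ge1$ and $x_{j-1}\simeq x_j$ for all $j$. Nodes may be repeated, even consecutively, and each occurrence is a separate \term{term}. A \term{peak} is an inner term that satisfies \eqref{peak} with its two neighbours on the walk.

\begin{defn}
A walk is a \term{collision walk} if all its inner terms are peaks. A walk is \term{open} given $c$ if its peaks are exactly its terms in $c$.
\end{defn}

For the next three lemmas, fix a set $c$ and distinct nodes $i,k$ outside $c$. Active and open are understood given $c$, and we put
\[
A=v\cup\An(\{i,k\}\cup c).
\]

\begin{lemma}\label{walks}
$(i)$ If there is an active $ik$-path, then there is an open $ik$-walk.

\noindent $(ii)$ If there is an $ik$-walk within $A$ on which every term in $c$ is a peak, then there is an active $ik$-path.
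\end{lemma}

\begin{proof}
$(i)$ At each collision node outside $c$, insert a detour that goes up a shortest directed path to $c$ and returns the same way. The top of the detour is its only peak and its only term in $c$.

$(ii)$ If a node occurs twice, merge the two occurrences and drop everything between them. If the node is in $c$, both occurrences were peaks, and so is the merged term. Repeating this gives an $ik$-path within $A$ with no transmitting node in $c$. Among such paths, let $\pi$ have the fewest collision nodes outside $\An(c)$.

Suppose that $\pi$ has such a node, $y$. As $y\in A\setminus v$, a directed path leads from $y$ to an endpoint, say to $i$. It lies in $A$ and avoids $c$. Follow it backwards from $i$ until it first meets the part of $\pi$ from $y$ to $k$, then continue along $\pi$ to $k$. The new path lies in $A$ and has no transmitting node in $c$, and its collision nodes are collision nodes of $\pi$ other than $y$. This contradicts the choice of $\pi$, so $\pi$ is active.
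\end{proof}

Now let $G'$ be a regression graph with the same skeleton and the same collision \V s as $G$. Let $h'$ and $A'$ be defined for $G'$ as $h$ and $A$ are for $G$. The two graphs have the same walks, though the peaks may differ.

\begin{lemma}\label{transfer}
A collision walk in either graph can be turned into a collision walk in the other by deleting some, possibly none, of its inner terms.
\end{lemma}

\begin{proof}
By \eqref{peak}, a walk is a collision walk exactly when its inner terms, if any, have a common positive height that neither endpoint exceeds. This remains true when we delete an inner term whose neighbours $x,z$ satisfy $x\simeq z$. Do so for as long as possible. Then any three consecutive terms form a collision \V, and these are the same in both graphs.
\end{proof}

\begin{lemma}\label{key}
Every shortest open $ik$-walk in $G$ lies within $A'$.
\end{lemma}

\begin{proof}
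Suppose that such a walk $\omega$ has nodes outside $A'$, and let $s$ be one with $h'(s)$ largest. In $G'$, the node $s$ is a response, and no arrow points from $s$ to a node of $\omega$, since that node would be higher and also outside $A'$. Therefore
\begin{equation}\label{top}
h'(s)\ge\max\{1,h'(z)\}\quad\text{for every node $z$ of $\omega$ with $z\simeq s$.}
\end{equation}

From here on, heights and peaks refer to $G$. Fix an occurrence of $s$ on $\omega$. As $s\notin\{i,k\}\cup c$, it is an inner term and not a peak. After reversing $\omega$ if necessary, its successor $y$ is at least as high as its predecessor, so that
\begin{equation}\label{low}
h(s)<\max\{1,h(y)\},\quad\text{and in particular}\quad h(s)\le h(y).
\end{equation}
Go back from $s$ along $\omega$, passing over peaks that are strictly lower than $y$, and stop at the first term $w$ that is not such a peak. This marks out a section
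\[
(w,p_1,\dots,p_n,s,y),\qquad n\ge0,
\]
in which each $p_j$ is a peak with $h(p_j)<h(y)$. Also $h(w)\le h(y)$, since $w$ is the predecessor either of $s$ or of the peak $p_1$.

We claim that $w\simeq y$. The walk $(w,p_1,\dots,p_n,s)$ is a collision walk in $G$. Carry it to $G'$ by Lemma \ref{transfer} and append $y$. By \eqref{top}, the result is a collision walk in $G'$. Carry this back to $G$ by Lemma \ref{transfer}. We get a collision walk in $G$ from $w$ to $y$ with inner terms among $p_1,\dots,p_n,s$. All of these have height less than $\max\{1,h(y)\}$, so none can be a peak next to $y$. Hence there is no inner term, and $w\simeq y$.

So deleting $p_1,\dots,p_n,s$ from $\omega$ leaves a shorter $ik$-walk, in which only $w$ and $y$ have a new neighbour. The term $y$ exchanges a neighbour no higher than itself for another such neighbour, which does not affect whether it is a peak. The same holds for $w$ if $h(w)=h(y)$. If $h(w)<h(y)$, then $w$ was not a peak, by its choice, and it is not one now. Thus the shorter walk is open, a contradiction.
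\end{proof}

The main theorem now follows.

\begin{repeatthm}
For two regression graphs in the same node set to be Markov equivalent, it is necessary and sufficient that their skeletons agree and their collision \V s agree.
\end{repeatthm}

\begin{proof}
Let $G$ and $G'$ be Markov equivalent. An edge is always an active path, so their skeletons agree by Lemma \ref{missing}. For any \V{} $(i,y,k)$, the same lemma gives a set $c$ such that both graphs imply $i\ci k\mid c$. The \V{} is then active in neither graph. So it is transmitting in both if $y\in c$, and a collision \V{} in both if $y\notin c$.

Conversely, let the skeletons and the collision \V s agree, and let $G$ have an active $ik$-path given $c$, where $i,k\notin c$. By Lemma \ref{walks}$(i)$, $G$ has an open $ik$-walk. Take a shortest one; by Lemma \ref{key} it lies within $A'$. Its terms outside $c$ cut it into collision walks. Carry each of these to $G'$ by Lemma \ref{transfer} and join them again. This gives an $ik$-walk within $A'$ on which every term in $c$ is a peak in $G'$. By Lemma \ref{walks}$(ii)$, $G'$ has an active $ik$-path given $c$. The same holds with $G$ and $G'$ exchanged, so by Definition \ref{active} they imply the same statements.
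\end{proof}

For the companion theorem we use one classical fact: the edges of a chordal graph can be oriented so that neither a directed cycle nor a collision \V{} arises; see \citet{TY84}.

\begin{repeatthm}
Let the full lines of a regression graph form a chordal graph. A Markov equivalent directed acyclic graph with the same skeleton exists if and only if there is no path $(w,x,y,z)$ in which both $(w,x,y)$ and $(x,y,z)$ are collision \V s.
\end{repeatthm}

\begin{proof}
Directed acyclic graphs are regression graphs, so Theorem \ref{main} applies. If there is such a path, the $xy$-arrow of an equivalent directed acyclic graph would have to point to both $x$ and $y$.

Suppose that there is none. For a response $x$, put $B(x)=\{w: w\simeq x,\ h(w)\le h(x)\}$. If $xy$ is a dashed line, then $(w,x,y)$ is a collision \V{} exactly when $w\in B(x)\setminus B(y)$. So one of $B(x)$ and $B(y)$ contains the other. List the responses by increasing size of $B(x)$, breaking ties arbitrarily, and direct each dashed line towards its later node. Orient the full lines as in the fact above, and keep all arrows.

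A directed cycle would have constant height, so it would consist only of former full lines or only of former dashed lines. Both are impossible. If a collision \V{} at $x$ has a dashed line $xy$, then $B(y)\subsetneq B(x)$ and the line now points to $x$. Hence all collision \V s are kept. A transmitting \V{} has two full lines or an arrow leaving its inner node, so it remains transmitting. Theorem \ref{main} gives Markov equivalence.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Ali, Richardson and Spirtes(2009)]{ARS09}
Ali, R. A., Richardson, T. S. and Spirtes, P. (2009). Markov equivalence for ancestral graphs. \textit{Ann. Statist.} \textbf{37}, 2808--2837.

\bibitem[Drton and Richardson(2008)]{DR08}
Drton, M. and Richardson, T. S. (2008). Graphical methods for efficient likelihood inference in Gaussian covariance models. \textit{J. Mach. Learn. Res.} \textbf{9}, 893--914.

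\bibitem[Frydenberg(1990)]{Fry90}
Frydenberg, M. (1990). The chain graph Markov property. \textit{Scand. J. Statist.} \textbf{17}, 333--353.

\bibitem[Koster(2002)]{Kos02}
Koster, J. T. A. (2002). Marginalizing and conditioning in graphical models. \textit{Bernoulli} \textbf{8}, 817--840.

\bibitem[Lauritzen, Dawid, Larsen and Leimer(1990)]{LDLL90}
Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. \textit{Networks} \textbf{20}, 491--505.

\bibitem[Meek and Sadeghi(2026)]{MS26}
Meek, C. and Sadeghi, K. (2026). Characterizing and identifying separable graphical models. arXiv:2607.01057.

\bibitem[Pearl and Wermuth(1994)]{PW94}
Pearl, J. and Wermuth, N. (1994). When can association graphs admit a causal interpretation? In: \textit{Selecting models from data: artificial intelligence and statistics IV} (eds. P. Cheeseman and R. W. Oldford). Springer, New York, 205--214.

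\bibitem[Richardson and Spirtes(2002)]{RS02}
Richardson, T. S. and Spirtes, P. (2002). Ancestral graph Markov models. \textit{Ann. Statist.} \textbf{30}, 962--1030.

\bibitem[Sadeghi(2011)]{Sad11}
Sadeghi, K. (2011). Markov equivalences for subclasses of loopless mixed graphs. arXiv:1110.4539.

\bibitem[Shachter(1998)]{Sha98}
Shachter, R. D. (1998). Bayes-ball: the rational pastime. In: \textit{Proc. 14th UAI conf.} Morgan Kaufmann, San Francisco, 480--487.

\bibitem[Tarjan and Yannakakis(1984)]{TY84}
Tarjan, R. E. and Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. \textit{SIAM J. Comput.} \textbf{13}, 566--579.

\bibitem[Verma and Pearl(1990)]{VP90}
Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. In: \textit{Proc. 6th UAI conf.}, 220--227.

\bibitem[Wermuth and Sadeghi(2012)]{WS12}
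Wermuth, N. and Sadeghi, K. (2012). Sequences of regressions and their independences. \textit{TEST} \textbf{21}, 215--252. arXiv:1103.2523.

\bibitem[Zhao, Zheng and Liu(2005)]{ZZL05}
Zhao, H., Zheng, Z. and Liu, B. (2005). On the Markov equivalence of maximal ancestral graphs. \textit{Science in China A} \textbf{48}, 548--562.

\end{thebibliography}
\end{document}
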